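\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,times}
\usepackage{cite}

\newtheorem{mydef}{\textbf{Definition}}[section]
\newtheorem{thm}[mydef]{\textbf{Theorem}}
\newtheorem{lem}[mydef]{\textbf{Lemma}}
\newtheorem{prop}[mydef]{\textbf{Proposition}}
\newtheorem{cor}[mydef]{\textbf{Corollary}}
\renewcommand{\themydef}{\thesection.\arabic{mydef}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE \bf Elementary Proofs for Passivity of Evolutionary Game Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives self-contained proofs of results of Park, Shamma, and Martins on $\delta$-passivity, for single-population models with a continuous vector field and a $\mathcal C^1$ storage function. We obtain their characterization of $\delta$-passivity, in both directions, from one identity; this step is a classical argument written out for the present model. We then give a new and shorter proof of their result that strict output $\delta$-passivity is incompatible with payoff monotonicity. Rolle's theorem replaces the Hypnodisk game and LaSalle's theorem, and the conclusion is stronger: with two or more strategies, no Nash stationary model is strictly output $\delta$-passive.
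\end{abstract}

\section{Introduction}
Evolutionary game theory describes how the distribution of strategies in a large population responds to payoffs. A recurring question is which properties of this response make Nash equilibria stable. Passivity answers it through an inequality that involves only the evolutionary dynamic model (EDM), and not the game being played.

Hofbauer and Sandholm \cite{hs09} constructed Lyapunov functions for several classes of dynamics in stable games. Fox and Shamma \cite{fs13} introduced $\delta$-passivity and recognized these functions as storage functions in the sense of Willems \cite{willems}.

Park, Shamma, and Martins \cite{psm} characterized $\delta$-passivity by two pointwise conditions on the storage function. This is the main theorem of their paper (Theorem III.3), and they derived it from the theorem of Hill and Moylan \cite{hm}. They then proved that, with $n\ge3$ strategies, an EDM satisfying Nash stationarity and positive correlation cannot be strictly output $\delta$-passive (Proposition IV.2). That proof builds an $n$-strategy version of the Hypnodisk game \cite{hs11}, applies LaSalle's theorem to show that trajectories approach the Nash equilibria, and uses positive correlation to show that some do not.

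In later work, Arcak and Martins \cite{am} and Kara and Martins \cite{km} took a pointwise dissipation inequality as their definition. The impossibility result is invoked in \cite{pms} and \cite[Remark 6]{am}, in the latter with the restriction to three or more strategies. We know of no other proof of it.

\textbf{The goals of this paper are} \textbf{(i)} to prove the characterization without importing a theorem of dissipativity theory; and \textbf{(ii)} to prove the impossibility result without studying closed-loop trajectories.

\subsection{Summary of the Main Contributions}
All results concern the models of Section \ref{sec:background} and $\mathcal C^1$ storage functions.
\begin{enumerate}
\item We prove the characterization and its converse from the chain rule and ramp payoffs (Theorem \ref{thm:char}). The proof is more direct than that of \cite{psm}, but its idea is the classical differential dissipation inequality \cite{willems,hm,vds}. For this theorem we do not claim a proof simpler than the textbook argument.

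\item We prove that, for $n\ge2$, Nash stationarity alone excludes strict output $\delta$-passivity (Theorem \ref{thm:imp}). This removes positive correlation from \cite[Proposition IV.2]{psm} and adds the case $n=2$. To our knowledge, both the proof and the stronger statement are new.

\item With the same method, we reprove that the minimizers of a storage function of a Nash stationary EDM are exactly its equilibrium points (Proposition \ref{prop:min}).
\end{enumerate}

\subsection{Paper Organization}
Section \ref{sec:background} specifies the model, and Section \ref{sec:passivity} states the characterization. Section \ref{sec:properties} draws the consequences for Nash stationary EDMs, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsection{Notation}
\begin{itemize}
\item $e_i$, $\|\cdot\|$ -- the $i$-th coordinate vector and the Euclidean norm.
\item $\nabla_p\mathcal S$, $\nabla_x\mathcal S$, $D\mathcal F$ -- partial gradients and the Jacobian matrix.
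\item $\mathrm{int}(\mathbb X)$, $\mathrm{bd}(\mathbb X)$ -- the relative interior and boundary of $\mathbb X$.
\item $\mathcal C^1$ -- continuously differentiable on a neighborhood of the domain.
\end{itemize}

\section{Background on Evolutionary Game Theory}\label{sec:background}
A single population chooses among $n$ strategies. Its state lies in the simplex $\mathbb X=\{x\in\mathbb R^n_+ \,|\, \sum_i x_i=1\}$, with tangent space $\mathbb{TX}=\{z\in\mathbb R^n \,|\, \sum_i z_i=0\}$. The set of best responses to a payoff vector $p\in\mathbb R^n$ is
\begin{align*}
\mathbb B(p)=\argmax_{y\in\mathbb X}\,p^Ty .
\end{align*}
A \textit{game} is a $\mathcal C^1$ map $\mathcal F:\mathbb X\to\mathbb R^n$.

\subsection{Evolutionary Dynamic Models}
Let $\mathfrak P$ be the set of locally absolutely continuous maps $p(\cdot):\mathbb R_+\to\mathbb R^n$ with locally square integrable derivative.\footnote{The displayed definition of $\mathfrak P$ in \cite{psm} reads $p(t)\in\mathbb X$. We treat this as a misprint, since the surrounding text and the proofs there use payoffs in $\mathbb R^n$. The sufficiency part of Theorem \ref{thm:char} holds under either reading.} An EDM is an equation
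\begin{align}\label{eq:edm}
\dot x(t)=\mathcal V(p(t),x(t)),
\end{align}
where $\mathcal V:\mathbb R^n\times\mathbb X\to\mathbb{TX}$ is continuous. As in \cite{psm}, we require that for every $p(\cdot)\in\mathfrak P$ and $x(0)\in\mathbb X$ there be a solution $x(\cdot):\mathbb R_+\to\mathbb X$. Solutions are continuously differentiable, because the right-hand side of \eqref{eq:edm} is continuous in $t$. The uniqueness and path-connectedness assumptions of \cite{psm} will not be needed.

The set of equilibrium points is $\mathbb S=\{(p,x) \,|\, \mathcal V(p,x)=\mathbf 0\}$.

\subsection{Payoff Monotonicity}
\textit{Nash stationarity} and \textit{positive correlation} are the following conditions, required for all $(p,x)\in\mathbb R^n\times\mathbb X$:
\begin{align}
&\mathcal V(p,x)=\mathbf 0 \iff x\in\mathbb B(p), \tag{\textbf{NS}}\label{eq:ns}\\
&p^T\mathcal V(p,x)\ge0. \tag{\textbf{PC}}\label{eq:pc}
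\end{align}
An EDM with both properties is called \textit{payoff monotonic} in \cite{psm}.

\section{$\delta$-Passivity of Evolutionary Dynamic Models}\label{sec:passivity}
\subsection{Definition of $\delta$-Passivity}
\begin{mydef}\label{def:passive}
Let $\eta\ge0$. A $\mathcal C^1$ function $\mathcal S:\mathbb R^n\times\mathbb X\to\mathbb R_+$ is a \textit{storage function with index $\eta$} if
\begin{align}\label{eq:ineq}
&\int_{t_0}^t\left[\dot p^T(\tau)\dot x(\tau)-\eta\|\dot x(\tau)\|^2\right]\mathrm d\tau \nonumber\\
&\quad\ge \mathcal S(p(t),x(t))-\mathcal S(p(t_0),x(t_0))
\end{align}
for all $p(\cdot)\in\mathfrak P$, all solutions $x(\cdot)$ of \eqref{eq:edm}, and all $t\ge t_0\ge0$. The EDM is \textit{$\delta$-passive} if it has a storage function with index $0$, and \textit{strictly output $\delta$-passive} if it has one with a positive index.
\end{mydef}

\subsection{Characterization of $\delta$-Passivity}
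\begin{thm}\label{thm:char}
Given an EDM \eqref{eq:edm} and $\eta\ge0$, a $\mathcal C^1$ function $\mathcal S:\mathbb R^n\times\mathbb X\to\mathbb R_+$ is a storage function with index $\eta$ if and only if, for all $(p,x)\in\mathbb R^n\times\mathbb X$,
\begin{align}
\nabla_p\mathcal S(p,x)&=\mathcal V(p,x), \tag{\textbf{P1}}\label{eq:p1}\\
\nabla_x^T\mathcal S(p,x)\,\mathcal V(p,x)&\le-\eta\|\mathcal V(p,x)\|^2. \tag{\textbf{P2}}\label{eq:p2}
\end{align}
\end{thm}

The proof is in Appendix \ref{app:char}.

The ``if'' part, for $\eta=0$ and for $\eta>0$, gives the two statements of \cite[Theorem III.3]{psm}. The ``only if'' part is asserted in the proof given there, and it is the direction needed for negative results.

\section{Properties of $\delta$-Passive Evolutionary Dynamic Models}\label{sec:properties}
\subsection{Extrema of Storage Functions}
For a game $\mathcal F$ and a storage function $\mathcal S$, put
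\begin{align}\label{eq:W}
W(x)=\mathcal S(\mathcal F(x),x).
\end{align}
This is the Lyapunov function of \cite{hs09,fs13,psm}. We need only the familiar fact that a function which strictly decreases along a vector field, away from its zeros, can have a minimum or an interior maximum only at a zero.

\begin{lem}\label{lem:ext}
Let $\mathcal S$ be a storage function with index $\eta\ge0$, and let the game $\mathcal F$ satisfy
\begin{align}\label{eq:small}
z^TD\mathcal F(x)z<\eta\|z\|^2
\end{align}
for all $x\in\mathbb X$ and nonzero $z\in\mathbb{TX}$. Suppose that $x^\ast$ minimizes $W$ over $\mathbb X$, or that it lies in $\mathrm{int}(\mathbb X)$ and maximizes $W$ over $\mathbb X$. Then $\mathcal V(\mathcal F(x^\ast),x^\ast)=\mathbf 0$.
\end{lem}

\begin{prop}\label{prop:br}
Let $\mathcal S$ be a storage function of an EDM satisfying \eqref{eq:ns}. If $y\in\mathbb B(p)$, then $\mathcal S(p,y)\le\mathcal S(p,x)$ for all $x\in\mathbb X$. In particular, $\mathcal S(\mathbf 0,\cdot)$ is constant.
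\end{prop}

\begin{prop}\label{prop:min}
Every minimizer of a storage function $\mathcal S$ over $\mathbb R^n\times\mathbb X$ belongs to $\mathbb S$. Under \eqref{eq:ns}, the set of minimizers equals $\mathbb S$.
\end{prop}

These three statements are proved in Appendix \ref{app:ext}.

The anti-coordination game and the limit $\epsilon\to0$ in our proof of Proposition \ref{prop:br} come from the proof of \cite[Proposition IV.1]{psm}. We use Lemma \ref{lem:ext} where that proof uses LaSalle's theorem. Proposition \ref{prop:min} is that same result, stated for minimizers instead of zeros. The two formulations agree under the normalization $\min\mathcal S=0$, which is implicit in \cite{psm} and is needed because $\mathcal S+1$ is also a storage function.

\subsection{Nash Stationarity and Strict Output $\delta$-Passivity}
\begin{thm}\label{thm:imp}
Let $n\ge2$. An EDM \eqref{eq:edm} satisfying \eqref{eq:ns} is not strictly output $\delta$-passive.
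\end{thm}

The proof is in Appendix \ref{app:imp}. It takes a game whose payoffs vanish on $\mathrm{bd}(\mathbb X)$ and favor strategy $1$ everywhere else. Then $W$ is constant on the boundary, so it has an interior extremum. By Lemma \ref{lem:ext} this point is an interior Nash equilibrium, and the game has none.

\begin{cor}\label{cor:pm}
For $n\ge2$, a payoff monotonic EDM is not strictly output $\delta$-passive.
\end{cor}

The corollary is immediate, and its case $n\ge3$ is \cite[Proposition IV.2]{psm}.

The hypotheses of Theorem \ref{thm:imp} cannot be dropped. The field $\mathcal V=\mathbf 0$ has the storage function $\mathcal S=0$ with every index. It satisfies \eqref{eq:pc} for all $n$, and \eqref{eq:ns} for $n=1$. Nor does the theorem extend to index $0$, since the Smith dynamics are both Nash stationary and $\delta$-passive \cite{hs09,fs13}.

\section{Conclusions}\label{sec:conclusion}
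The characterization of $\delta$-passivity reduces to one identity. With it, the incompatibility of Nash stationarity and strict output $\delta$-passivity for $n\ge2$ follows by examining the extrema of \eqref{eq:W} for two explicit games. The arguments use differentiability of the storage function, and we have not considered nonsmooth storage functions or discontinuous dynamics.

\begin{appendix}
\subsection{Proof of Theorem \ref{thm:char}}\label{app:char}
Define continuous functions on $\mathbb R^n\times\mathbb X$ by
\begin{align*}
a=\mathcal V-\nabla_p\mathcal S,\qquad b=-\nabla_x^T\mathcal S\,\mathcal V-\eta\|\mathcal V\|^2 .
\end{align*}
Conditions \eqref{eq:p1} and \eqref{eq:p2} say that $a=\mathbf 0$ and $b\ge0$. Along a solution of \eqref{eq:edm}, the function $\mathcal S(p(\cdot),x(\cdot))$ is locally absolutely continuous. By the chain rule, the left side of \eqref{eq:ineq} minus its right side equals
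\begin{align}\label{eq:defect}
\int_{t_0}^t\left[a^T(p(\tau),x(\tau))\,\dot p(\tau)+b(p(\tau),x(\tau))\right]\mathrm d\tau .
\end{align}
This is nonnegative if $a=\mathbf 0$ and $b\ge0$.

Conversely, suppose that \eqref{eq:defect} is always nonnegative. Fix $(p_0,x_0)\in\mathbb R^n\times\mathbb X$ and $u\in\mathbb R^n$, and take $p(\tau)=p_0+\tau u$, $x(0)=x_0$, and $t_0=0$. The integrand is then continuous, so dividing by $t$ and letting $t\downarrow0$ gives
\begin{align*}
a^T(p_0,x_0)\,u+b(p_0,x_0)\ge0 .
\end{align*}
Since $u$ is arbitrary, $a(p_0,x_0)=\mathbf 0$ and $b(p_0,x_0)\ge0$. \hfill\QED

\subsection{Proofs of Lemma \ref{lem:ext} and Propositions \ref{prop:br} and \ref{prop:min}}\label{app:ext}
\subsubsection{Proof of Lemma \ref{lem:ext}}
Let $v=\mathcal V(\mathcal F(x^\ast),x^\ast)$. If $v\ne\mathbf 0$, then \eqref{eq:p1}, \eqref{eq:p2}, and \eqref{eq:small} give
\begin{align*}
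\nabla^TW(x^\ast)\,v\le v^TD\mathcal F(x^\ast)\,v-\eta\|v\|^2<0 .
\end{align*}
At an interior maximizer the left side is zero, because $v\in\mathbb{TX}$. At a minimizer it is nonnegative, because $v$ is the initial velocity of a curve in $\mathbb X$, namely a solution of \eqref{eq:edm} from $x^\ast$ with constant payoff $\mathcal F(x^\ast)$. Hence $v=\mathbf 0$. \hfill\QED

\subsubsection{Proof of Proposition \ref{prop:br}}
For $\epsilon>0$, the game $\mathcal F(x)=p+\epsilon(y-x)$ satisfies \eqref{eq:small}. Let $x^\ast$ minimize $W$ over the compact set $\mathbb X$. Lemma \ref{lem:ext} and \eqref{eq:ns} give $x^\ast\in\mathbb B(\mathcal F(x^\ast))$. Since also $y\in\mathbb B(p)$,
\begin{align*}
0\ge\mathcal F^T(x^\ast)(y-x^\ast)\ge\epsilon\|y-x^\ast\|^2 .
\end{align*}
Thus $x^\ast=y$, and for every $x\in\mathbb X$,
\begin{align*}
\mathcal S(p,y)=W(y)\le W(x)=\mathcal S(p+\epsilon(y-x),x).
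\end{align*}
Letting $\epsilon\downarrow0$ proves the inequality. The last assertion follows because $\mathbb B(\mathbf 0)=\mathbb X$. \hfill\QED

\subsubsection{Proof of Proposition \ref{prop:min}}
At a minimizer, $\mathcal V=\nabla_p\mathcal S=\mathbf 0$. Now assume \eqref{eq:ns}, and let $c$ be the constant value of $\mathcal S(\mathbf 0,\cdot)$. If $y\in\mathbb B(p)$, then $y\in\mathbb B(sp)$ for $0\le s\le1$, so $\nabla_p\mathcal S(sp,y)=\mathcal V(sp,y)=\mathbf 0$. Hence $\mathcal S(p,y)=\mathcal S(\mathbf 0,y)=c$, which shows that $\mathcal S=c$ on $\mathbb S$. Every $p$ has a best response, so Proposition \ref{prop:br} gives $\mathcal S\ge c$ everywhere. \hfill\QED

\subsection{Proof of Theorem \ref{thm:imp}}\label{app:imp}
Suppose that $\mathcal S$ is a storage function with index $\eta>0$, and consider the game
\begin{align*}
\mathcal F(x)=\frac{\eta}{n}\,x_1x_2\cdots x_n\,e_1 .
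\end{align*}
Each partial derivative of $x_1\cdots x_n$ lies in $[0,1]$ on $\mathbb X$. Therefore $z^TD\mathcal F(x)z\le(\eta/\sqrt n)\|z\|^2$, and \eqref{eq:small} holds.

On $\mathrm{bd}(\mathbb X)$ we have $\mathcal F=\mathbf 0$, so $W$ is constant there by Proposition \ref{prop:br}. As in Rolle's theorem, the continuous function $W$ must attain its maximum or its minimum over $\mathbb X$ at some $x^\ast\in\mathrm{int}(\mathbb X)$. Lemma \ref{lem:ext} and \eqref{eq:ns} give $x^\ast\in\mathbb B(\mathcal F(x^\ast))$. But $\mathcal F(x^\ast)$ is a positive multiple of $e_1$, so $x^\ast=e_1$, which is not interior when $n\ge2$. \hfill\QED
\end{appendix}

\end{document}
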